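# What Does Class Balance Cost? Saturating Matrix Spectral Functions, Resolution, and a Staircase of Thresholds

Claude

*Autonomous unpublished manuscript*

| Constraint | $\theta<\frac12$ | $\frac12<\theta<\frac23$ | $\frac23<\theta<\frac34$ | $\frac34<\theta<\frac45$ |
|---|---|---|---|---|
| Size only | $t$ | $t$ | $t$ | $t$ |
| Two classes | $t$ | $t^2$ | $t^2$ | $t^2$ |
| Three classes | $t$ | $t^2$ | $t^3$ | $t^3$ |
| Any matroid | $t$ | $t^2$ | $t^3$ | $t^4$ |

**Table 1: Each class can cost one power of the resolution.** An entry is the resolution at which a polynomial-time algorithm can match a fraction $\theta$ of the best value at resolution $t$. Samples have norm at most one and the objective is saturating. For small $t$, every entry is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## Abstract

A matrix spectral function appraises a dataset by summing a concave function of its eigenvalues. The variants motivated by neural scaling laws saturate, so they act as soft counts of the eigenvalues above a resolution $t$. They need not be submodular, and their weak-submodularity guarantees vanish as $t\to0$.

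We determine the trade-off between value and resolution for these objectives, for samples of norm at most one. Under quotas on $g$ classes, a randomized polynomial-time algorithm finds a subset whose value at resolution $ct^j$ is at least a fraction $\theta$ of the optimum at resolution $t$, where
$$j=\min\{g,\lfloor1/(1-\theta)\rfloor\}.$$
The constant $c$ does not depend on the data or on $t$. The same holds under any matroid, with $g=\infty$. Conversely, if $t$ is small and $1/(1-\theta)$ is not an integer, only the constant can be improved, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also give a guarantee with no change of resolution: when all quotas are large, every normalized monotone concave matrix spectral function has a $0.432$-approximation.

## 1 Introduction, Background, and Class-Balanced Selection

Bilmes, Bhatt and Das [1] study data appraisal through matrix spectral functions $f(S)=\operatorname{tr}\phi(B_S)$, where $B_S=\sum_{i\in S}v_iv_i^\top$. These include the log Vendi score and the log determinant, and they are submodular when $-\phi'$ is matrix monotone [2, 3]. Motivated in part by scaling laws, they also propose
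$$\phi_1(x)=1-(1+x)^{-\alpha},\qquad \phi_2(x)=1-e^{-x},\qquad \phi_3(x)=\frac{x}{(1+x^\alpha)^{1/\alpha}}.$$
For these they prove a greedy guarantee of $1-e^{-\zeta}$ under a size constraint, where $\zeta=\phi'(\varrho)/\phi'(0)$ and $\varrho$ is the largest eigenvalue of the full dataset. This bound becomes small once a single eigenvalue is well into saturation. Weak-submodularity bounds for Bayesian A-optimal design have a similar dependence on the signal-to-noise ratio [4, 5, 6].

The experiments in [1] also impose class balance. We ask how much value can be recovered efficiently under that constraint when the objective does saturate.

The two ends of this question look very different. At resolution zero, a saturating objective is the rank, and matroid intersection maximizes it exactly [7]. In contrast, Bansal and Xu [8] show that the smallest eigenvalue has no useful approximation under partition constraints. We show that a staircase lies between them. The cost in resolution is an integer power of $t$. It rises at $\theta=\frac12,\frac23,\frac34,\dots$ and stops rising when it reaches the number of classes.

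The closest algorithmic work concerns determinant maximization. Our relaxation is a regularized form of those of Nikolov and Singh [9] and Madan et al. [10]. Approximations within $e^{O(d)}$ in dimension $d$ were recently obtained for partition matroids [11, 12] and for general matroids [13], and we use Laddha's algorithm [13] as a subroutine. If the budget is proportional to the dimension and some feasible set has all eigenvalues at least $t$, those results directly give the exponent $1/(1-\theta)$. We remove both assumptions, lower the exponent to $j$, and prove that $j$ is optimal. The one-class case is in the spirit of restricted invertibility [14]. Our counting argument is a spectral analogue of the short-augmenting-path argument of Hopcroft and Karp [15].

Section 2 states the staircase theorem and its three ingredients. Section 3 treats general concave functions at unchanged resolution, and Section 4 concludes. The cited results we use, and all proofs, are in the appendices.

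## 2 Saturating Matrix Spectral Functions Obey a Staircase

The input is a list of rational vectors $v_1,\dots,v_n\in\mathbb R^m$ with $\|v_i\|\le1$, and a matroid on $[n]$ given by an independence oracle. Its independent sets are called *feasible*. The main example is **quotas on $g$ classes**: the data are partitioned into $V_1,\dots,V_g$, and $S$ is feasible if $|S\cap V_c|\le k_c$ for all $c$, where $1\le k_c\le|V_c|$. Our objectives are monotone, so the quotas may as well be met exactly. For an arbitrary matroid we set $g=\infty$.

Call $\phi:[0,\infty)\to[0,1]$ **saturating** if it is concave and nondecreasing, with $\phi(0)=0$, $\phi'(0)<\infty$ and $\sup\phi=1$. The functions $\phi_1,\phi_2,\phi_3$ are saturating for every $\alpha>0$. The **value at resolution $t$** is
$$f_t(S)=\operatorname{tr}\phi(B_S/t),\qquad \mathrm{OPT}_t=\max_{S\text{ feasible}}f_t(S).$$
For $\phi(x)=x/(1+x)$, this is the reduction in total posterior variance in linear regression with prior $N(0,I)$ and noise variance $t$. A finer resolution then means cleaner labels.

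**Theorem 1 (The Staircase).** *Fix a saturating $\phi$, a fraction $\theta\in(0,1)$ and $g\in\{1,2,\dots,\infty\}$. Let $j=\min\{g,\lfloor1/(1-\theta)\rfloor\}$.*

*(a) There is a constant $c>0$ and a randomized polynomial-time algorithm that, given an instance and a rational $t\in(0,1]$, finds with probability at least $3/4$ a feasible $S$ with*
$$f_{ct^j}(S)\ge\theta\,\mathrm{OPT}_t.$$

*(b) Suppose that $j<1/(1-\theta)$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $C,t_0>0$ such that, for every fixed $t\le t_0$, no such algorithm achieves $f_{Ct^j}(S)\ge\theta\,\mathrm{OPT}_t$. This holds even for class quotas that are all equal.*

(Proven in Appendix E.)

The proof works with one representative objective,
$$F_t(S)=\operatorname{tr}\min(B_S/t,1).$$

### 2.1 A Log-Determinant Relaxation Leads to Good Fractional Sets

Let $\mathcal P$ be the base polytope of the matroid. For $0<\mu\le1$, $x\in\mathcal P$ and $z\in[0,\log(4/\mu)]^n$, define
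$$H=\mu I+\sum_ix_ie^{-z_i}v_iv_i^\top,\qquad \Gamma(x,z)=\log\det H+\langle x,z\rangle.$$
This is concave in $x$, and it is convex in $z$ by the Cauchy–Binet formula. Take a saddle point of $\max_x\min_z\Gamma$, and put
$$w_i=e^{-z_i/2}H^{-1/2}v_i,\qquad b=\sum_ix_i\|w_i\|^2.$$

**Theorem 2 (Fractional Staircase).** *Let $0<t\le1$, $0<\delta\le1/10$ and $\mu=(\delta^2t)^j$ for an integer $j\ge1$. Then $\|w_i\|\le1$ whenever $x_i>0$, $\sum_ix_iw_iw_i^\top\preceq I$, and every feasible $O$ satisfies*
$$b\ge(1-3\delta)\frac{j}{j+1}F_t(O).$$
*Under quotas on at most $j$ classes, the factor $j/(j+1)$ can be omitted.* (Proven in Appendix B.)

The idea is that the saddle point assigns a price to each sample and a scale to each direction. Thresholding both gives an upper bound on $F_t(O)$. There is room for $j$ such bounds, and together they charge almost every unit of $b$ at most $j+1$ times.

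### 2.2 Rounding Costs Only a Constant in Resolution

**Theorem 3 (Spectral Rounding in a Matroid).** *For $0<\delta\le1/10$ there is $\eta=e^{-O(\delta^{-4})}$ with the following property. Let $x\in\mathcal P$, let $\|w_i\|\le1$ on the support of $x$, and suppose $\sum_ix_iw_iw_i^\top\preceq I$. Then a randomized polynomial-time algorithm finds, with high probability, a feasible $S$ with*
$$\operatorname{tr}\min\Big(\frac1\eta\sum_{i\in S}w_iw_i^\top,\,1\Big)\ge(1-6\delta)\sum_ix_i\|w_i\|^2.$$
(Proven in Appendix C.)

The error is relative to the fractional value, which may be far smaller than both the dimension and the budget.

### 2.3 Each Class Can Cost One Power of the Resolution

**Theorem 4 (A Spectral Gap Problem Is Hard).** *For every integer $j\ge2$ and $\varepsilon>0$ there is $C_0$ such that, for every fixed $t\le1/4$, the following two cases are NP-hard to distinguish under randomized reductions. The instances have $j$ classes with equal quotas.*

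- *Some feasible $S$ has at least $(1-\varepsilon)m$ eigenvalues of $B_S$ that are at least $t$.*
- *Every feasible $S$ has at most $(1-1/j+\varepsilon)m$ eigenvalues of $B_S$ above $C_0t^j$.*

(Proven in Appendix D.)

In these instances, each class has a faint component in its own coordinates and a strong component in the coordinates of the preceding class. A good selection makes the strong components redundant, which exposes the faint ones. Finding that redundancy is the hard part.

## 3 Concavity Suffices for a Constant Factor at Unchanged Resolution

Theorem 1(a) changes the resolution by a constant even when $j=1$. A different algorithm avoids this and needs no saturation. Let $\Omega=0.5671\ldots$ solve $\Omega e^\Omega=1$.

**Theorem 5 (All Concave Matrix Spectral Functions).** *Let $\phi$ be concave and nondecreasing with $\phi(0)=0$, given by a value oracle, and let $f(S)=\operatorname{tr}\phi(B_S)$. Under class quotas that are all at least $k$, a randomized algorithm finds a feasible $S$ with*
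$$\mathbb E f(S)\ge\Big[(1-\Omega)\Big(1-\frac3{\sqrt k}\Big)-\varepsilon\Big]\max_{O\text{ feasible}}f(O),$$
*in time polynomial in the input size and $1/\varepsilon$.* (Proven in Appendix F.)

Here $1-\Omega=0.4328\ldots$. For saturating $\phi$ and small $t$, Theorem 1(b) rules out every ratio above $1/2$ for $f_t$, already with two classes and large quotas.

## 4 Conclusions and Future Work

For saturating matrix spectral functions, a size constraint costs only a constant factor in resolution, while each further class can cost a factor of $t$. Both bounds hold without any weak-submodularity assumption.

Three questions remain open. The first is the exponent at the corners $\theta=1-1/j$. The second is whether the constant in Theorem 5 can be raised to $1/2$. The third is what replaces the staircase when each selectable item is a whole dataset. Limitations are discussed in Appendix G.

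## Appendix A. Background on the Results Used

**Swap rounding [16].** For $x\in\mathcal P$, one can sample in polynomial time a base $S$ with $\Pr(i\in S)=x_i$ and $\Pr(i,i'\in S)\le x_ix_{i'}$ for $i\ne i'$.

**Determinant maximization [13, Theorems 1.1 and 1.2].** Let vectors $y_e\in\mathbb Q^d$ be indexed by a matroid of rank at least $d$. Define
$$\mathrm{CP}=\sup_{x,\alpha}\ \inf_{z}\ \Big[\log\det\Big(\sum_ex_e\exp(z_e)y_ey_e^\top\Big)-\langle\alpha,z\rangle\Big].$$
Here $x$ ranges over the base polytope, $\alpha$ over the convex hull of the independent sets of size $d$, and $z$ over all real vectors. A randomized polynomial-time algorithm finds, with high probability, a base $S$ with $\log\det\sum_{e\in S}y_ey_e^\top\ge\mathrm{CP}-2d-1$.

**Label Cover [17, 18].** For each $\gamma>0$ there are a finite alphabet $\Sigma$ and a degree bound for which the following is NP-hard. The input is a bipartite multigraph within that degree bound, with a nonempty relation $R_e\subseteq\Sigma^2$ on each edge. One must decide whether some vertex labeling satisfies every edge, or every labeling satisfies at most a $\gamma$ fraction.

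**Online gradient ascent [21].** On a convex set of diameter $D$, against $T$ linear payoffs of norm at most $G$, this method has regret at most $DG\sqrt T$.

**A cut bound.** For every orthogonal projection $P$ and every set $O$,
$$F_t(O)\le\operatorname{rank}P+\sum_{i\in O}\min\big(1,\|(I-P)v_i\|^2/t\big).\tag{1}$$
Indeed, by interlacing, compressing $B_O$ by $I-P$ lowers $F_t$ by at most $\operatorname{rank}P$. Let $G$ be the Gram matrix of the compressed vectors. Jensen's inequality gives $\operatorname{tr}\min(G/t,1)\le\sum_i\min(G_{ii}/t,1)$.

## Appendix B. Proof of the Fractional Staircase

**Optimality conditions.** Define the *price* $p_i=v_i^\top H^{-1}v_i\le1/\mu$. We have $\partial_{z_i}\Gamma=x_i(1-e^{-z_i}p_i)$. So for $x_i>0$ the upper bound on $z_i$ is not attained, and
$$e^{z_i}=\max(1,p_i),\qquad\|w_i\|^2=\min(1,p_i).$$
Also $\sum_ix_iw_iw_i^\top=I-\mu H^{-1}\prec I$. This proves the first two claims.

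Put $\gamma(p)=\min_{z\ge0}(e^{-z}p+z)$, which is strictly increasing. Then $\partial_{x_i}\Gamma\ge\gamma(p_i)$, with equality when $x_i>0$. Since $x$ maximizes the linearization of $\Gamma$, it also maximizes $\sum_ix_i\gamma(p_i)$ over $\mathcal P$. A maximum-weight base meets each upper level set of the weights in a set of full rank. Therefore
$$\sum_{i\in O}\chi(p_i)\le\sum_ix_i\chi(p_i)\tag{2}$$
for every feasible $O$ and every nondecreasing $\chi\ge0$.

**A measure on sample–direction pairs.** Let $(h_a,y_a)$ be the eigenpairs of $H$, and define
$$\pi(i,a)=x_i\langle w_i,y_a\rangle^2.$$
This measure has total mass $b$. Its marginals are $x_i\min(1,p_i)$ and $1-\mu/h_a$.

Call $(i,a)$ *bad* if $p_i>1$ and $h_ap_i>1/\delta$. When $p_i>1$,
$$\sum_a\pi(i,a)\,h_ap_i=x_i\|v_i\|^2\le x_i=\sum_a\pi(i,a).$$
By Markov's inequality, $\pi(\text{bad})\le\delta b$.

**A family of cuts.** Put $s_\ell=(\delta^2t)^{-\ell}$. For $\ell=0,\dots,j-1$, define sets of pairs
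$$A_\ell=\{h_a>\delta t/s_\ell\},\qquad C_\ell=\{p_i>s_\ell\}.$$
Let $P$ project onto the eigenvectors with $h_a>\delta t/s_\ell$. This threshold is at least $\mu/\delta$, so $\operatorname{rank}P\le\pi(A_\ell)/(1-\delta)$. Moreover $\|(I-P)v_i\|^2\le\delta tp_i/s_\ell$, so
$$\min\big(1,\|(I-P)v_i\|^2/t\big)\le\mathbf 1[p_i>s_\ell]+\delta\min(1,p_i).$$
Now (1) and (2) give
$$F_t(O)\le\frac{\pi(A_\ell)+\pi(C_\ell)}{1-\delta}+\delta b.\tag{3}$$

**General matroids.** We claim that a pair that is not bad lies in at most $j+1$ of these $2j$ sets. Suppose it lies in exactly $r$ of the sets $C_\ell$. The claim is clear if $r\le1$. Otherwise $p_i>s_{r-1}$, and so
$$h_a\le\frac1{\delta p_i}<\frac{\delta t}{s_{r-2}}.$$
The pair therefore misses $A_0,\dots,A_{r-2}$, which proves the claim.

Summing (3) over $\ell$ gives
$$jF_t(O)\le\frac{(j+1)b+(j-1)\delta b}{1-\delta}+j\delta b\le(j+1)\frac{1+2\delta}{1-\delta}\,b.$$
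Since $(1-\delta)/(1+2\delta)\ge1-3\delta$, the stated bound follows.

**At most $j$ classes.** Call a class *expensive* if its largest price exceeds $1$. A sample with $x_i=1$ has $\|w_i\|<1$, and hence $p_i<1$. So in an expensive class, a sample of largest price has $x_i<1$. By optimality of $x$, every sample of that class in the support of $x$ has this same price.

If every class is expensive, then $b=\sum_ix_i\ge|O|\ge F_t(O)$.

Otherwise, at most $j-1$ distinct prices above $1$ occur on the support of $x$. One of the $j$ intervals $(s_\ell,s_{\ell+1}]$, $0\le\ell<j$, contains none of them. For this $\ell$, each pair of positive mass in $A_\ell\cap C_\ell$ has
$$h_ap_i>\delta t\,s_{\ell+1}/s_\ell=1/\delta,$$
so it is bad. Hence $\pi(A_\ell)+\pi(C_\ell)\le(1+\delta)b$, and (3) gives $b\ge(1-3\delta)F_t(O)$. ∎

## Appendix C. Proof of Spectral Rounding

Write $W_S=\sum_{i\in S}w_iw_i^\top$, $A=\sum_ix_iw_iw_i^\top$ and $b=\operatorname{tr}A$. Set
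$$K=\lceil4/\delta^2\rceil,\qquad\log(1/\eta)=8K/\delta^2.$$
If $b\le1$, return a base that maximizes $\operatorname{tr}W_S$. Its value is at least $\min(1,\operatorname{tr}W_S)\ge b$. Assume from now on that $b>1$.

**Reducing the support.** Draw independent bases $S_1,\dots,S_K$ by swap rounding. Let $x'$ be the average of their indicator vectors, and let $A'=K^{-1}\sum_\ell W_{S_\ell}$. Negative correlation and $\|w_i\|\le1$ give
$$\mathbb E\|A'-A\|_F^2\le b/K,\qquad\operatorname{Var}(\operatorname{tr}A')\le b/K.$$
So with probability at least $1/2$, both $\|A'-A\|_F\le\delta\sqrt b$ and $|\operatorname{tr}A'-b|\le\delta b$. Repeat until this occurs.

At most $2b$ eigenvalues of $A'$ exceed $1$. Since $A\preceq I$, Cauchy–Schwarz gives $\operatorname{tr}(A'-I)_+\le\sqrt{2b}\,\|A'-A\|_F$. Hence
$$\operatorname{tr}\min(A',1)\ge(1-3\delta)b.$$

**Reducing the dimension.** Let $Q$ project onto the eigenspaces of $A'$ with eigenvalue below $\delta/K$. Then $QW_{S_\ell}Q\preceq\delta I$ for every $\ell$. If $\operatorname{tr}QA'\ge\delta b$, some $\ell$ has $\operatorname{tr}QW_{S_\ell}Q\ge\delta b$. That base satisfies $\operatorname{tr}\min(W_{S_\ell}/\delta,1)\ge b$, and we return it.

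Otherwise, work in the range of $I-Q$, which has dimension $d\le2Kb/\delta$. Put
$$\tilde w_i=\sqrt{1-\delta}\,\max(A',1)^{-1/2}(I-Q)w_i,$$
and define $\tilde W_S$ accordingly. In an eigenbasis, $\sum_ix'_i\tilde w_i\tilde w_i^\top=\operatorname{diag}(a_1,\dots,a_d)$, where
$$a_\ell\le1-\delta,\qquad a:=\sum_\ell a_\ell\ge(1-5\delta)b.$$

**Maximizing a determinant.** Restrict the matroid to $S_1\cup\dots\cup S_K$. Adjoin $d$ coloops carrying the vectors $\sqrt\eta\,\mathbf e_\ell$, and extend $x'$ by $1$ on them. Set $\alpha_i=x'_i\|\tilde w_i\|^2$ on the original elements and $\alpha_\ell=1-a_\ell$ on the coloops. Then $\alpha\le x'$ and $\alpha$ sums to $d$, so it lies in the convex hull of the independent sets of size $d$.

For this pair $(x',\alpha)$, the objective in $\mathrm{CP}$ is convex in $z$. It is stationary at $z_i=0$, $e^{z_\ell}=(1-a_\ell)/\eta$, where the matrix equals $I$. Thus
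$$\mathrm{CP}\ge-\sum_\ell(1-a_\ell)\log\frac{1-a_\ell}{\eta}\ge(d-a)\log\eta.$$
Laddha's algorithm therefore yields a feasible $S$ with
$$\log\det(I+\tilde W_S/\eta)\ge a\log(1/\eta)-3d.$$

Every $\lambda\ge0$ satisfies $\log(1+\lambda/\eta)\le\min(\lambda/\eta,1)\log(1/\eta)+\lambda$. The restricted ground set ensures that $\operatorname{tr}\tilde W_S\le2Kb$. It follows that
$$\operatorname{tr}\min(\tilde W_S/\eta,1)\ge a-\frac{3d+2Kb}{\log(1/\eta)}\ge(1-6\delta)b.$$
The map $w_i\mapsto\tilde w_i$ is a contraction, so the same bound holds for $W_S$. ∎

## Appendix D. Proof that the Spectral Gap Problem Is Hard

Suppose items $i$ have vectors $u_i\in\mathbb Z^q$ and groups $e(i)\in[q]$. For a set $T$ of items, let $U_T$ and $E_T$ be the matrices with columns $u_i$ and $\mathbf e_{e(i)}$, respectively.

**Lemma 6 (Redundancy Is Hard to Find).** *For each integer $r\ge2$ there are an integer $\Lambda$ and a randomized polynomial-time reduction from Label Cover that produces items with nonempty groups and $\|u_i\|\le\Lambda$, such that the following hold.*

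- *In the satisfiable case, some $T$ with one item from each group has $\operatorname{rank}U_T\le2q/r$.*
- *In the other case, with probability at least $1-4^{-q}$, every $T$ with $|T|\le q$ admits a decomposition*
$$E_T=XU_T+Y,\qquad\|X\|\le\Lambda,\quad\operatorname{rank}Y\le6q/r.$$

*Proof.* Take Label Cover with $\gamma=r^{-5}$, and replace each edge by $r$ copies. The groups are the resulting $q$ edges. The items are the triples $(e,\alpha,\beta)$ with $(\alpha,\beta)\in R_e$.

A *slot* is a pair $(a,\alpha)$ of a vertex and a label, so each item uses two slots. Give each slot of vertex $a$ its own $\deg(a)/r$ coordinates, and number the items that use it. The item numbered $\nu$ gets the entries $(1,\nu,\dots,\nu^{\deg(a)/r-1})$ there. This defines integer vectors $\hat u_i$ of bounded $\ell_1$ norm, and matrices $\hat U_T$.

A satisfying labeling uses one slot per vertex. It therefore gives $\operatorname{rank}\hat U_T\le\sum_a\deg(a)/r=2q/r$. We will set $u_i=\Pi\hat u_i$ for a linear map $\Pi$, which preserves this bound. Now consider the other case, and let $|T|\le q$.

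*Dependencies touch few groups.* While some slot of a vertex $a$ is used by between $1$ and $\deg(a)/r$ remaining items of $T$, delete those items. Their Vandermonde vectors in that slot are independent. By induction, every vector in $\ker\hat U_T$ is supported on the surviving set $T'$.

Let $L_a$ be the set of labels of $a$ used by $T'$. Counting uses of slots gives $\sum_a|L_a|\deg(a)/r\le2q$. So at most $2q/r$ edges touch a vertex with $|L_a|>r^2$. Choosing labels at random from the lists satisfies each other edge of $e(T')$ with probability at least $r^{-4}$. Hence $|e(T')|\le2q/r+r^4\gamma q$, and
$$\dim E_T(\ker\hat U_T)\le3q/r.$$

*Compressing to $q$ coordinates.* We use a sparse random map, in the spirit of [19]. Let $\Pi$ have independent columns. Each is a sum of $s$ independent terms $\xi\mathbf e_J$, where $\xi\in[s]$ and $J\in[q]$ are independent and uniform.

A subspace of codimension at least $q/r$ omits at least $q/r$ coordinate vectors. If some term of a column uses one of them, then at most one value of its coefficient puts the column in a given translate of the subspace. So a column lies in that translate with probability at most
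$$\rho=(1-1/r)^s+1/s.$$

Take a reduced echelon basis of the range of $\hat U_T$, and condition on the non-pivot columns of $\Pi$. The images of the basis vectors are then independent translated columns. Among the first $q-q/r$ of them, each lies in the span of its predecessors with conditional probability at most $\rho$. So $\Pi$ lowers the rank by at most $2q/r$, except with probability $2^q\rho^{q/r}$.

There are at most $2^{|\Sigma|^2q}$ sets $T$. Choose the constant $s$ so that $\rho^{1/r}\le2^{-|\Sigma|^2-3}$. Then, with probability at least $1-4^{-q}$, all $T$ with $|T|\le q$ satisfy
$$\dim E_T(\ker U_T)\le5q/r.$$
The $u_i$ are integer vectors whose norms are bounded by a constant $\Lambda_0\ge1$.

*Few nonzero singular values are small.* This step is Lück's determinant argument [20]. The product of the nonzero eigenvalues of $U_T^\top U_T$ is a positive integer. The product of those above $1$ is at most $\det(I+U_T^\top U_T)\le(1+\Lambda_0^2)^q$. So at most $q/r$ nonzero eigenvalues lie below $(1+\Lambda_0^2)^{-r}$.

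Let $Q$ project onto the eigenspaces at or above this threshold. Set $X=E_TQU_T^+$ and $Y=E_T(I-Q)$. Then $E_T=XU_T+Y$, $\operatorname{rank}Y\le6q/r$, and $\|X\|\le|\Sigma|(1+\Lambda_0^2)^{r/2}$. ∎

**Proof of Theorem 4.** Apply Lemma 6 with $r\ge6/\varepsilon$. Let $\sigma\le1/2$ be a power of two with $t\le\sigma^2<4t$. Split $\mathbb R^m$, $m=jq$, into $j$ blocks of dimension $q$. Define $j$ classes, each with quota $q$.

- Class $1$ consists of the $q$ coordinate vectors of block $1$, multiplied by $\sigma$.
- Class $\ell\ge2$ has one vector for each item $i$. It equals $u_i/(2\Lambda)$ in block $\ell-1$ and $\sigma\mathbf e_{e(i)}$ in block $\ell$.

All these vectors have norm at most one.

In the satisfiable case, select all of class $1$, and the set $T$ of Lemma 6 in every other class. The selected columns form the matrix $\sigma I+N$, where $\operatorname{rank}N\le2(j-1)q/r$. On $\ker N$ this acts as $\sigma I$. So at least $(1-\varepsilon)m$ of its singular values are at least $\sigma$.

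In the other case, let $S$ be feasible and let $V$ be its matrix of columns. For $\ell\ge2$, write $E_\ell=X_\ell U_\ell+Y_\ell$ for the items selected in class $\ell$. Define the $q\times m$ matrix $Z=(Z_1,\dots,Z_j)$ by
$$Z_j=I,\qquad Z_{\ell-1}=-2\Lambda\sigma Z_\ell X_\ell.$$
Applied to the columns of class $\ell\ge2$, it gives
$$Z_{\ell-1}U_\ell/(2\Lambda)+\sigma Z_\ell E_\ell=\sigma Z_\ell Y_\ell.$$
Applied to class $1$, it gives a matrix of norm at most $(2\Lambda^2)^{j-1}\sigma^j$.

The vectors $y$ with $y^\top Z_\ell Y_\ell=0$ for all $\ell\ge2$ form a space of dimension at least $q-6(j-1)q/r$. Since $Z_j=I$, each of them satisfies $\|Z^\top y\|\ge\|y\|$, and so
$$\|V^\top Z^\top y\|\le(2\Lambda^2)^{j-1}\sigma^j\,\|Z^\top y\|.$$
By the min–max principle, at most $(1-1/j+\varepsilon)m$ eigenvalues of $B_S$ exceed $C_0t^j$, where $C_0=4^j(2\Lambda^2)^{2j-2}$. ∎

## Appendix E. Proof of the Staircase Theorem

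**Part (a).** Let $a\ge\max(1,\phi'(0))$. For every $L>0$, concavity gives
$$f_t\le F_{t/a},\qquad f_{s/L}\ge\phi(L)F_s.$$
Put $\rho=1$ if $j=g$, and $\rho=j/(j+1)$ otherwise. In both cases $\rho>\theta$. Choose $\delta$ and $L$ with $\phi(L)(1-9\delta)\rho>\theta$.

Apply Theorem 2 at resolution $t/a$, and round by Theorem 3. Since $H\succeq\mu I$ and $z\ge0$, each eigenvalue of $\sum_{i\in S}w_iw_i^\top$ is at most the corresponding eigenvalue of $B_S/\mu$. Hence
$$f_{\eta\mu/L}(S)\ge\phi(L)F_{\eta\mu}(S)\ge\phi(L)(1-9\delta)\rho\,\mathrm{OPT}_t.$$
Here $\mu=(\delta^2t/a)^j$, so $\eta\mu/L$ is a constant multiple of $t^j$.

*Precision.* An exact saddle point is not needed. Let $\Phi_x(\mu)=\min_{z\ge0}\Gamma(x,z)-m\log\mu$. By Cauchy–Binet and partial minimization, this is convex in $\log\mu$. Its slope is $-b(x,\mu)$, where $b(x,\mu)$ is the value of $b$ at the minimizing $z$. If $x$ is optimal at $\mu$ and $x'$ is within $\varepsilon'$ of optimal at $\mu/e$, then
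$$b(x',\mu/e)\ge\Phi_{x'}(\mu/e)-\Phi_{x'}(\mu)\ge\Phi_x(\mu/e)-\Phi_x(\mu)-\varepsilon'\ge b(x,\mu)-\varepsilon'.$$
So solving the convex programs to polynomially many bits costs only a factor $e$ in the constant $c$. The remaining steps tolerate rational approximation, because their matrices are regularized by $\mu$ or $\eta$ and we left slack in $\theta$.

**Part (b).** If $j=1$, a single nonzero vector of squared norm between $t/4$ and $t$ shows that the guarantee is impossible for large $C$.

Let $j\ge2$. The hypothesis says $\theta>1-1/j$. Choose $\varepsilon$ and $L$ with
$$\theta(1-\varepsilon)\phi(L)>1-1/j+2\varepsilon.$$
For $t\le1/(4L)$, apply Theorem 4 at resolution $Lt$, adding classes of zero vectors if $j<g<\infty$. Choose $C$ with $\phi(C_0L^j/C)\le\varepsilon$. Then every $S$ satisfies
$$f_{Ct^j}(S)\le\#\{\text{eigenvalues of }B_S\text{ above }C_0(Lt)^j\}+\varepsilon m.$$
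In the first case of Theorem 4, $\mathrm{OPT}_t\ge(1-\varepsilon)\phi(L)m$. An algorithm as in (b) would then return a set with more than $(1-1/j+\varepsilon)m$ such eigenvalues. No such set exists in the second case. The algorithm would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix F. Proof that Concavity Suffices at Unchanged Resolution

We divide the value of a set among its samples and run online learning on these shares. This follows the use of cost sharing to bound correlation gaps [22] and the no-regret smoothness argument of [23].

Let $G_R$ be the Gram matrix of $R$. For $i\in R$ and a function $h$ with $h(0)=0$, define the share $\xi_i^h(R)=h(G_R)_{ii}$. These shares sum to $\operatorname{tr}h(B_R)$. Write $h[\lambda,\lambda']$ for the divided difference, which equals $h'(\lambda)$ on the diagonal.

**Lemma 7 (A Leave-One-Out Identity).** *Let $\kappa$ be the spectral measure of $G_R$ at coordinate $i$, and let $\nu$ be the spectral measure of $B_{R\setminus i}$ at $v_i$. For differentiable $h$ with $h(0)=0$,*
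$$\xi_i^h(R)=\iint h[\lambda,\lambda']\,d\nu(\lambda)\,d\kappa(\lambda').$$

*Proof.* Put $a=\int(s+\lambda)^{-1}d\nu$. The Schur complement formula gives $\int s(s+\lambda')^{-1}d\kappa=1/(1+a)$. So for $h(x)=x/(s+x)$, both sides equal $a/(1+a)$. Expanding in $1/s$ gives the identity for all monomials of positive degree. Both measures have finite support, so Hermite interpolation finishes the proof. ∎

Put $M=1/(1-\Omega)$, and define $u:[0,\infty)\to[0,1]$ by
$$2u(x)=\begin{cases}(M-1)(e^x-1),&0\le x\le\Omega,\\ 1+M(x-\Omega),&\Omega\le x\le1,\\ 2,&x\ge1.\end{cases}$$
This function is continuous, and it is convex on $[0,1]$. Let $\omega(x)=M\min(x,1)-2u(x)$. Then $\omega'=(1-2u)_+$, and
$$\omega[\lambda,\lambda']\ge(1-u(\lambda)-u(\lambda'))_+.\tag{4}$$
For $\lambda,\lambda'\le1$, this holds because the average of the convex function $2u$ between them is at most $u(\lambda)+u(\lambda')$. Otherwise the right side is zero.

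**Lemma 8 (Shares Bound Every Other Set).** *For all sets $O$ and $R$,*
$$F_1(O)\le\operatorname{tr}u(B_R)+\sum_{i\in O}\xi_i^{u+\omega}(R\cup i).$$

*Proof.* Choose $\vartheta$ uniformly in $[0,1]$, and apply (1) with $P=\mathbf 1[u(B_R)>\vartheta]$. Its expected rank is $\operatorname{tr}u(B_R)$.

For $i\notin R$, use the measures of Lemma 7 for $R\cup i$. The term of $i$ in (1) is
$$\min(1,\nu\{u\le\vartheta\})\le\kappa\{u>1-\vartheta\}+\kappa\{u\le1-\vartheta\}\,\nu\{u\le\vartheta\}.$$
The right side has expectation $\int u\,d\kappa+\iint(1-u(\lambda)-u(\lambda'))_+\,d\nu\,d\kappa$. By (4) and Lemma 7, this is at most $\xi_i^{u+\omega}(R\cup i)$.

For $i\in R$, the term has expectation at most $v_i^\top(I-u(B_R))v_i$. This is the share of the function $x(1-u(x))$, which is at most $\omega(x)$ by (4) with $\lambda'=0$. ∎

**Proof of Theorem 5.** For rational data, all nonzero eigenvalues of all $B_S$ lie in $[2^{-\mathrm{poly}},n]$. Interpolate $\phi$ linearly between $0$ and the points of a geometric grid on this range. At a relative loss of $O(\varepsilon)$, we may then assume that $\phi(x)=\sum_sc_s\min(x/s,1)$, with polynomially many terms and $c_s\ge0$.

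Put $U(x)=\sum_sc_su(x/s)$ and $\psi=M\phi-U$. Let $O$ be optimal. Rescaling Lemma 8 and summing gives
$$f(O)\le\operatorname{tr}U(B_R)+\sum_{i\in O}\xi_i^\psi(R\cup i).\tag{5}$$
By Jensen's inequality, $0\le\xi_i^\psi\le Mf(\{i\})\le Mf(O)$.

*Learning.* In each of $T$ rounds, hold a point $x\in\mathcal P$. Draw $R$ by including each $i$ independently with probability $x_i$. Then take an online gradient step with payoff vector $(\xi_i^\psi(R\cup i))_i$. The set $R\cup i$ has the law of $R$ conditioned on $i\in R$. So, given $x$,
$$\mathbb E\Big[\operatorname{tr}U(B_R)+\sum_ix_i\xi_i^\psi(R\cup i)\Big]=M\,\mathbb Ef(R).$$
The regret is at most $nMf(O)\sqrt T$. By (5), the set $R$ of a uniformly random round satisfies
$$\mathbb Ef(R)\ge(1-\Omega-n/\sqrt T)f(O).$$
Take $T=\lceil n^2/\varepsilon^2\rceil$.

*Trimming.* Obtain $S$ by cutting each overfull class of $R$ down to its quota, uniformly at random. Jensen's inequality in an eigenbasis of $G_S$ gives $f(S)\ge\sum_{i\in S}\xi_i^\phi(R)$.

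A sample $i\in R\cap V_c$ is dropped with probability $d_i(R)=(1-k_c/|R\cap V_c|)_+$, which increases with $R$. Given $x$ and $i\in R$, the number of other samples drawn from $V_c$ has mean and variance at most $k_c$. So the conditional mean of $d_i$ is at most
$$\frac{1+\sqrt{k_c}/2}{k_c}\le\frac{3}{2\sqrt k}.$$

Let $\tilde\phi(x)=\sum_sc_sx/(s+x)$, so that $\tilde\phi\le\phi\le2\tilde\phi$. Its share $\sum_sc_sv_i^\top(sI+B_R)^{-1}v_i$ decreases with $R$. Under the same conditioning, Harris's inequality gives
$$\mathbb E[\xi_i^\phi d_i]\le2\,\mathbb E[\xi_i^{\tilde\phi}]\,\mathbb E[d_i]\le\frac3{\sqrt k}\,\mathbb E[\xi_i^\phi].$$
Multiplying by $x_i$ and summing over $i$ yields $\mathbb Ef(S)\ge(1-3/\sqrt k)\,\mathbb Ef(R)$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix G. Limitations

Theorem 1 compares values at two different resolutions. It identifies the exponent, but its constants are far apart, and its algorithm is not intended for practical use. Part (a) relies on the recent preprint [13], and part (b) uses a randomized reduction.

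The staircase concerns saturating objectives, so it does not cover the log Vendi score or the log determinant. All results are worst-case statements about optimization. They do not address how well these objectives predict test accuracy.
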